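# The Price of Learning a Partial Order Without a Teacher

Claude

*Autonomous unpublished manuscript*

**Abstract.** The open-world teaching number $\tau(P)$ of a finite poset is the length of the shortest prompt of labeled comparisons that determines it. Writing that prompt requires knowing $P$. We determine, up to logarithmic factors, how many demonstrations are needed by a learner that must request them itself. For $n$-element posets of order dimension at most $s$ and teaching number at most $t$, where $s\ge2$ and $t\ge10n$, the optimal worst-case expected number is
$$\widetilde\Theta\big(\min\{n^2,\ t\sqrt n,\ n\sqrt{st}\}\big).$$
A single randomized learner attains this bound without knowing $s$ or $t$, and it always ends with a prompt that determines the target. In particular, every poset can be learned with $\widetilde O(\sqrt n)$ times as many demonstrations as its best teacher uses, and the factor $\sqrt n$ is necessary already in dimension two. The upper bound assumes nothing about width and extends to arbitrary priors. The lower bound holds for every learner, whatever its architecture or running time.

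## 1 Introduction

In-context learning (ICL) of a relation can be reliable only if the prompt determines the answers. Following experiments on language models [6], Ansari, Dutta, and Das [2] developed this observation for partial orders. They characterized the length $\tau(P)$ of the shortest open-world prompt that identifies a poset $P$. They also showed that the order dimension $\dim(P)$ is the number of coordinates a monotone decoder needs to represent $P$.

Both results presuppose someone who already knows the target. The teacher uses $P$ to select the labels, and the decoder is handed suitable coordinates. This leaves the learning problem open: if a short identifying prompt exists, can it be found by requesting few demonstrations?

In a general concept class it cannot. Among the singletons of an $N$-element set, each concept is taught by one label, yet finding that label takes $\Omega(N)$ requests. A poset with $\tau(P)=O(n)$ might similarly hide its decisive comparisons among all $n(n-1)$ pairs. We prove that transitivity rules this out, and that the cost of the search is governed jointly by teaching number and dimension.

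**Contributions.** (1) For every prior $\pi$ on posets, we construct a learner that identifies each $P$ using
$$\widetilde O\Big(\sqrt{n\,\tau(P)\,\big(n+\log(1/\pi(P))\big)}\Big)$$
demonstrations in expectation (Theorem 13). (2) We deduce that one learner achieves both $\widetilde O(\tau(P)\sqrt n)$ and $\widetilde O\big(n\sqrt{\dim(P)\,\tau(P)}\big)$ on every poset (Corollary 14). (3) We prove matching lower bounds for all $s\ge2$ and $t\ge10n$, so the optimal ratio of learning cost to teaching cost is $\widetilde\Theta(\sqrt n)$ (Theorem 17).

**Overview.** After fixing the model, we encode positive and negative comparisons as paths in one sparse Hasse diagram. We then give sampling routines that force the plausible targets to be close on every row of the comparison matrix. The central step extracts a small set of useful questions from their majority vote. Iterating it gives the upper bounds. We finish with the lower bound and a discussion of scope.

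## 2 Related Work and Positioning

**Sorting partial orders.** Faigle and Turán [7] introduced the identification of a poset by comparisons. Daskalakis et al. [5] obtained the optimal bound $O(n(w+\log n))$ for posets of width $w$. Later work treats restricted comparisons [13] and minimal elements [8], again in terms of width, as well as tree orders [16]. Width can be large when the teaching number is small. For the Boolean lattice, the width bound is nearly quadratic although $\tau=O(n\log n)$. The fact that covers and critical pairs are unavoidable questions is known; see Heitzig [11].

**Teaching and query learning.** Teaching dimension was defined by Goldman and Kearns [9]. The general upper bound for membership queries is essentially the product of an extended teaching dimension and the logarithm of the class size [10]. For the classes in our main theorem, both factors are at least of order $n$, so that bound is no better than asking everything. We use three standard tools: majority voting over a version space [15], the Occam bound [4], and the minimax principle [19].

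**Generalized sorting.** Here the target is a total order and some comparisons are forbidden. Huang, Kannan, and Khanna [12], Kuszmaul and Narayanan [14], and Jiang et al. [13] build a predictor, check it by sampling, and use it to choose further comparisons. The last of these controls the number of prediction errors at every element. Section 5 follows the same pattern. Behnezhad and Ferrante [3] recently reached $O(n\log n)$ comparisons for generalized sorting, and Alon, Moran, and Moran [1] studied learning a total order from counterexamples. With a total order as target, incomparability never has to be certified. Section 6 addresses that difficulty.

## 3 Formal Model

Fix a known universe $U$ of $n\ge2$ elements. Logarithms have base two, $L=\lceil\log(2n)\rceil$, and a tilde hides powers of $L$.

A *question* is an ordered pair $(a,b)$ of distinct elements. Its label in a poset $P$ is $1$ if $a\preceq_P b$ and $0$ otherwise. The *row* of $u\in U$ is the set of $2(n-1)$ questions involving $u$. For labelings $\varphi,\psi$ and a set $T$ of questions, $\Delta_T(\varphi,\psi)$ counts their disagreements on $T$.

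As in [2], a prompt is a set of labeled questions, and it *teaches* $P$ if $P$ is the only poset on $U$ consistent with it. The least size of such a prompt is $\tau(P)$, written $\tau_{\mathrm{ow}}(P)$ there. The dimension $\dim(P)$ is the least number of linear orders whose intersection is $P$.

**Definition 1 (Learner and cost).** A *learner* adaptively asks questions, possibly using random coins, and receives their labels in an unknown poset $P$. It may stop only when the collected prompt teaches $P$. Its *cost on $P$* is the expected number of questions. Computation is free. We write $C(n,s,t)$ for the least worst-case cost of a learner over the posets with $\dim(P)\le s$ and $\tau(P)\le t$.

An element missing from a prompt can be placed either above or below all others, so $\tau(P)\ge n/2$. Counting tuples of linear orders and counting prompts gives
$$\#\{P:\dim(P)\le s\}\le2^{snL},\qquad \#\{P:\tau(P)\le t\}\le2^{2tL}.\tag{1}$$

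## 4 Negative Comparisons as Paths

Let $V=U\times\{0,1\}$. To each question $(a,b)$ we assign three *arcs* on $V$:

- the two positive arcs $(a,0)\to(b,0)$ and $(a,1)\to(b,1)$;
- the negative arc $(b,0)\to(a,1)$.

Each arc belongs to exactly one question. The arcs entering a vertex $(u,i)$ belong to distinct questions in the row of $u$, and the same holds for the arcs leaving it.

The *double* $\widehat P$ of a poset $P$ consists of the positive arcs of the questions labeled $1$ and the negative arcs of those labeled $0$.

An incomparable pair $(a,b)$ is *critical* if every $a'\prec a$ satisfies $a'\preceq b$ and every $b'\succ b$ satisfies $a\preceq b'$.

**Lemma 2 (The double is sparse).** The relation $\widehat P$ is a strict partial order with at most $3\tau(P)$ covers. Moreover, $\tau(P)$ is the number of covers of $P$ plus the number of its critical pairs.

*Proof.* Each level carries a copy of $P$, and arcs between levels go from level $0$ to level $1$. If $b\prec b'$ and $a\not\preceq b'$, then $a\not\preceq b$. If $a'\not\preceq b$ and $a'\prec a$, then again $a\not\preceq b$. Hence $\widehat P$ is transitive, and it has no loops.

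A positive arc is a cover of $\widehat P$ only if it comes from a cover of $P$. Suppose the negative arc of $(a,b)$ is a cover. Then every $a'\prec a$ satisfies $a'\preceq b$, since otherwise $(a',1)$ lies between its ends. Similarly, every $b'\succ b$ satisfies $a\preceq b'$. If $a$ and $b$ are incomparable, the pair is critical. Otherwise $b\prec a$, and these conditions force $a$ to cover $b$. Thus each cover of $P$ accounts for at most three covers of $\widehat P$, and each critical pair for at most one.

Deleting a single cover of $P$, or adding a single critical pair, produces another poset. Every teaching prompt therefore contains all these questions, which proves the first claim. Conversely, if a poset $Q$ agrees with $P$ on them, then $\widehat Q$ contains every cover of $\widehat P$, using antisymmetry for the reversed covers. Hence $\widehat Q\supseteq\widehat P$, and so $Q=P$. ∎

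## 5 Controlling the Version Space

The following setting remains in force through Lemma 11. Let $t\ge n$ and $n\le h\le2tL$. Let $\mathcal B$ be a class of at most $2^h$ posets, each with teaching number at most $t$. The target $P$ is drawn from a known distribution $\mu$ on $\mathcal B$. Put
$$m=3t,\qquad p=\frac1{L^2}\sqrt{\frac h{mn}}.$$
We assume that $n$ exceeds a suitable absolute constant, so that
$$p\le\tfrac1{128},\qquad 40p^2n\le\tfrac1{100},\qquad mp\ge1.\tag{2}$$

The procedure maintains a shrinking set $\mathcal V$ of *candidates*, initially the support of $\mu$. A candidate is deleted when it contradicts an answer or fails a statistical test described below. A question is *settled* if all candidates agree on it. The *diameter* of a set $T$ of questions is the maximum of $\Delta_T(Q,Q')$ over candidates $Q,Q'$.

The run is *alive* as long as $P\in\mathcal V$ and the procedure has not aborted. Otherwise it has *died*. With the same coins, every candidate would have produced the same transcript. Therefore:

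> Conditional on the transcript and on being alive, $P$ has distribution $\mu$ restricted to $\mathcal V$.

A *random candidate* is a sample from this distribution. The analysis stops when the run dies, and all later costs and counts are defined to be zero. With this convention, the conditional expectation bounds below can be composed.

To *stabilize*, repeatedly ask any question for which both labels have probability at least $p$ under a random candidate. When no such question remains, let $f$ be the majority labeling.

**Lemma 3 (Stabilization).** All stabilizations in a run together ask at most $h/p$ questions in expectation. After each stabilization:

1. a random candidate disagrees with $f$ on any fixed question with probability less than $p$;
2. $f$ is a poset;
3. if $\Delta_T(Q,\psi)\le\rho$ for every candidate $Q$, then $\Delta_T(f,\psi)\le2\rho$.

*Proof.* The quantity $\log(1/\mu(\mathcal V))$ starts at zero, never decreases, and is at most $\log(1/\mu(P))$ while the run is alive. The latter has expectation at most $h$. Each stabilizing question increases the quantity, in expectation, by the entropy of its answer, which is at least $p$. This proves the cost bound.

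Item 1 is the stopping rule. Since $3p<1$, any three labels of $f$ hold together in some candidate, so $f$ violates neither transitivity nor antisymmetry. For item 3, each disagreement between $f$ and $\psi$ contributes at least $1/2$ to the expectation of $\Delta_T(Q,\psi)$. ∎

The costs in Lemmas 4–11 exclude stabilizing questions, which are already accounted for.

An *audit* takes a family $\mathcal T$ of at most $2(2n)^3$ sets of questions, a guessed labeling $\varphi$ of their union, and thresholds $\theta_T\ge\delta>0$. It proceeds as follows.

1. Correct $\varphi$ on all settled questions. This only decreases its distance to each candidate.
2. Ask each unsettled question in the union independently with probability $q=\min\{1,30L/\delta\}$.
3. *Accept* $T$ if at most $2q\theta_T$ of the answers in $T$ contradict $\varphi$.
4. For each accepted $T$, delete the candidates with $\Delta_T(Q,\varphi)>4\theta_T$. For every other $T$, delete those with $\Delta_T(Q,\varphi)\le\theta_T$.

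**Lemma 4 (Audit).** An audit kills the run with probability at most $n^{-6}$. If the run survives, every $T$ with $\Delta_T(P,\varphi)\le\theta_T$ is accepted, and every accepted $T$ has diameter at most $8\theta_T$.

*Proof.* Fix $P$. The number of contradictions seen in $T$ is binomial with mean $q\Delta_T(P,\varphi)$. If $q=1$, the target is never deleted. Otherwise $q\theta_T\ge30L$, and the Chernoff bounds show that $T$ causes its deletion with probability at most $e^{-q\theta_T/3}\le e^{-10L}$. A union bound gives the first claim. The others follow from step 4. ∎

**Lemma 5 (Tightening).** Let $\mathcal T$ consist of at most $2(2n)^3$ subsets of a set $\Omega$ of questions, and let $\delta>0$. Using $10L$ audits and $O(L^2|\Omega|/\delta)$ expected questions, we can ensure that every $T\in\mathcal T$ has diameter at most $16p|T|+8\delta$. The routine aborts a live run with probability at most $n^{-6}$.

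*Proof.* Repeat $10L$ times: stabilize, then audit with $\varphi=f$ and $\theta_T=2p|T|+\delta$. Abort if some $T$ is never accepted.

In each repetition, Markov's inequality gives $\Delta_T(P,f)\le\theta_T$ with conditional probability at least $1/2$. In that event, $T$ is accepted or the run dies. So the run survives without ever accepting $T$ with probability at most $2^{-10L}$. Sum over $T$. Diameters never increase, so one acceptance gives the stated bound permanently. ∎

## 6 Certificates from the Majority Order

We say that the *spread* is at most $r$ if every row has diameter at most $r$. In Lemmas 7–11 we assume that the spread is at most $r$, where
$$1\le r\le40pn,\qquad\text{and hence}\qquad pr\le\tfrac1{100}.$$

A *reference* is a poset $g$ within distance $r$ of every candidate on every row. Any candidate is a reference, and it remains one even if it is later deleted. This lets us keep $g$ fixed while the majority changes.

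Suppose we have just stabilized and have a reference $g$. For a candidate $Q$, let $E_Q$ be the set of covers of $\widehat Q$, and put
$$Z_Q=\widehat Q\setminus\widehat f.$$
Lemma 2 gives $|E_Q|\le m$. By Lemma 3(3), the three arc sets $Z_Q$, $\widehat f\setminus\widehat Q$, and $\widehat f\setminus\widehat g$ have all in-degrees and out-degrees at most $2r$.

We would like to derive the arcs of $\widehat f$ by transitivity from a few of them. The next definition describes the only obstruction.

**Definition 6 (Bridges).** A *bridge* for an arc $(x,y)\in\widehat f$ in a candidate $Q$ is a cover $(w,w')\in E_Q$ such that $(x,w)\in Z_Q$ and $(w',y)\in Z_Q$. It is a *left bridge* if also $(x,w')\in\widehat g$, and a *right bridge* if also $(w,y)\in\widehat g$. A question is *bridged in $Q$* if one of its arcs in $\widehat f$ has both a left bridge and a right bridge, not necessarily the same.

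Put $J=3L+1$.

**Lemma 7 (Settling unbridged questions).** Let $S$ be a set of unsettled questions, at most $B$ of which are bridged in any one candidate. We can ask $O(Jmr)$ questions after which the expected number of unsettled questions in $S$ is at most $JB+|S|/8$.

*Proof.* For each question in $S$, choose one of its arcs $(x,y)\in\widehat f$. Call $z$ a *midpoint* if $(x,z),(z,y)\in\widehat f$. Since the question is unsettled, some candidate $Q$ has $(x,y)\notin\widehat Q$. Then every midpoint has $(x,z)$ or $(z,y)$ in $\widehat f\setminus\widehat Q$. So there are at most $4r$ midpoints.

Fix a path from $x$ to $y$ consisting of covers of $\widehat f$, and call its edges *links*. It has at most $4r+1$ links. Let $A(x,y)$ consist of the midpoints, together with all $z$ for which $(x,z)$ or $(z,y)$ lies in $\widehat f\setminus\widehat g$. Then $|A(x,y)|\le8r$.

*Choosing the questions.* Call a candidate $Q$ *clean* for a link $(c,c')$ of $(x,y)$ if

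- $x\le c<c'\le y$ in $\widehat Q$, and
- no vertex of $A(x,y)$ lies strictly between $c$ and $c'$ in $\widehat Q$.

A random candidate fails the first condition with probability at most $3p$. Because $(c,c')$ is a cover of $\widehat f$, for each fixed $z$ at least one of $(c,z),(z,c')$ is absent from $\widehat f$. Hence $z$ lies strictly between $c$ and $c'$ in $\widehat Q$ with probability at most $p$. The probability of not being clean is thus at most $(8r+3)p<1/2$.

The paths have at most $(2n)^3<2^J$ links in total. By a union bound over $J$ independent samples, there are candidates $Q_1,\dots,Q_J$ such that each link of each path has a clean $Q_j$. Fix these candidates. Let $F$ be the set of arcs of $\widehat f$ that, for some $j$, have one of three forms:

- an arc of $E_{Q_j}$;
- the composite of an arc of $Z_{Q_j}$ followed by an arc of $E_{Q_j}$;
- the composite of an arc of $E_{Q_j}$ followed by an arc of $Z_{Q_j}$.

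Then $|F|\le Jm(1+4r)$. Ask the questions of all arcs in $F$.

*Claim.* If the question of $(x,y)$ is bridged in none of the $Q_j$, then for each of its links $(c,c')$, at least one of $(c,c')$, $(x,c')$, $(c,y)$ lies in $F$.

All three arcs lie in $\widehat f$. Suppose none lies in $F$. Take a clean $Q=Q_j$ and a cover path $c=z_0,z_1,\dots,z_\ell=c'$ in $\widehat Q$. Since $(c,c')\notin F$, we have $\ell\ge2$. Every interior vertex $z_i$ lies outside $A(x,y)$ and satisfies $(x,z_i),(z_i,y)\in\widehat Q$.

Since $(x,c')\notin F$, we have $(x,z_{\ell-1})\in\widehat f$. Since $(c,y)\notin F$, we have $(z_1,y)\in\widehat f$. No interior vertex is a midpoint, so $(x,z_1)\notin\widehat f$ and $(z_{\ell-1},y)\notin\widehat f$.

Consequently, some consecutive interior vertices $w,w'$ satisfy $(x,w)\notin\widehat f$ and $(x,w')\in\widehat f$. From $w'\notin A(x,y)$ we obtain $(w',y)\notin\widehat f$ and $(x,w')\in\widehat g$. Thus $(w,w')$ is a left bridge.

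Likewise, some consecutive interior vertices $w,w'$ satisfy $(w,y)\in\widehat f$ and $(w',y)\notin\widehat f$. From $w\notin A(x,y)$ we obtain $(x,w)\notin\widehat f$ and $(w,y)\in\widehat g$, so they form a right bridge. The question is therefore bridged in $Q$. This contradiction proves the claim.

*Using the answers.* For such a question, follow its links from $x$. Suppose $c$ has been reached using arcs of $F$. By the claim, we can extend the path to $c'$, restart with a direct arc from $x$ to $c'$, or jump to $y$. Hence $F$ contains a path from $x$ to $y$ with at most $4r+1$ arcs.

This path is determined before the answers arrive. By Lemma 3(1), it lies in $\widehat P$ with probability at least $1-(4r+1)p\ge7/8$. In that event the double of every remaining candidate contains $(x,y)$, and the question is settled. At most $JB$ questions of $S$ were excluded from this argument. ∎

Counting bridges directly shows that one can always take
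$$B=4mr^2.\tag{3}$$
This alone is too weak, since it may exceed $n^2$. To improve it, we first remove large groups of questions that can be certified through a single vertex.

For a candidate $Q$ and $z\in V$, the *block* $D(Q,z)$ is the set of questions having an arc $(x,y)$ with $x<z<y$ in $\widehat Q$.

**Lemma 8 (Removing large blocks).** Let $S$ be a set of questions, $\Lambda$ a positive integer, and $0<q\le1$. With $q|S|$ expected questions, we can find $S'\subseteq S$ and guess labels on $S\setminus S'$ so that:

1. every block of every remaining candidate contains at most $|S|/\Lambda$ questions of $S'$;
2. the expected number of wrong guesses is at most $4rL\Lambda/q$, and is zero if $q=1$.

*Proof.* Ask each question of $S$ independently with probability $q$, and set $S'=S$. While some remaining candidate $Q$ and vertex $z$ satisfy $|D(Q,z)\cap S'|>|S|/\Lambda$, guess the labels of $Q$ on this intersection and remove it from $S'$. There are at most $\Lambda$ steps, and item 1 holds at the end.

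For item 2, fix the target and the state before sampling. For $z=(u,i)$, the block $D(Q,z)$ and its labels are determined by $z$ and the labels of $Q$ on the row of $u$. These differ from those of a fixed reference in at most $r$ places. So there are at most $(2n)^{r+1}$ labeled blocks, and at most
$$(2n)^{(r+2)\Lambda}\le e^{3rL\Lambda}$$
possible guessed partial labelings.

The chosen labeling agrees with the target on every sampled question, which handles $q=1$. A fixed partial labeling with at least $j$ errors has this property with probability at most $e^{-qj}$. The expected number of errors is therefore at most
$$\sum_{j\ge1}\min\{1,e^{3rL\Lambda-qj}\}\le\frac{3rL\Lambda+1}{q}\le\frac{4rL\Lambda}{q}.\qquad∎$$

For $H\subseteq U$, let $\Omega_H$ be the union of the rows of its elements. Thus $|\Omega_H|\le2n|H|$.

**Lemma 9 (Small blocks give few bridges).** Suppose that $S\subseteq\Omega_H$ meets every block of every candidate in at most $M$ questions. Fix a reference $g$ and $\delta\ge1$. After one suitable application of Lemma 5 inside $\Omega_H$, followed by stabilization, at most
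$$128m(pM+r\delta)$$
questions of $S$ are bridged in any one candidate.

*Proof.* Let $\widehat S$ be the set of all arcs of questions in $S$. For $x,y,w,w'\in V$, define
$$X(w',y)=\{v\in H\times\{0,1\}:(v,w')\in\widehat g,\ (v,y)\in\widehat S\},$$
$$Y(w,x)=\{v\in H\times\{0,1\}:(w,v)\in\widehat g,\ (x,v)\in\widehat S\}.$$
Let $T(w,w',y)$ be the set of questions of the arcs $(v,w)$ with $v\in X(w',y)$. Let $T'(w,w',x)$ be the set of questions of the arcs $(w',v)$ with $v\in Y(w,x)$. These are at most $2(2n)^3$ subsets of $\Omega_H$, and they do not depend on the majority. Apply Lemma 5 to them with parameter $\delta$, then stabilize. By Lemma 3(3), every candidate $Q$ and every set $T$ in the family now satisfy
$$\Delta_T(Q,f)\le32p|T|+16\delta.\tag{4}$$

Fix a candidate $Q$ and $(w,w')\in E_Q$. We count the arcs $(x,y)\in\widehat S$ with $x\in H\times\{0,1\}$ for which $(w,w')$ is a left bridge. The vertex $y$ is one of the at most $2r$ out-neighbors of $w'$ in $Z_Q$. Given $y$, the vertex $x$ lies in $X(w',y)$ and satisfies $(x,w)\in Z_Q$. By (4) applied to $T(w,w',y)$, there are at most $32p|X(w',y)|+16\delta$ choices for it.

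All but at most $r$ vertices $v\in X(w',y)$ satisfy $(v,w')\in\widehat Q$, because $g$ is a reference. For each of these, $v<w'<y$ in $\widehat Q$, so the question of $(v,y)$ lies in $D(Q,w')\cap S$. A question has at most two arcs in $\widehat Q$. Summing over the out-neighbors $y$ gives
$$\sum_y|X(w',y)|\le2r^2+2M.$$
The count for $(w,w')$ is thus at most
$$32p(2r^2+2M)+32r\delta\le64(pM+r\delta),$$
where we used $pr\le1/100$ and $\delta\ge1$.

The same argument, with directions reversed and with $Y,T'$ in place of $X,T$, bounds the arcs with $y\in H\times\{0,1\}$ for which $(w,w')$ is a right bridge. Every arc of $\widehat S$ has an end in $H\times\{0,1\}$, so each bridged question is counted in at least one of the two ways. Summing over the at most $m$ covers finishes the proof. ∎

## 7 Prompt Learning Complexity

We now combine these lemmas to halve the spread.

**Lemma 10 (Predicting chosen rows).** For any nonempty $H\subseteq U$, we can guess the labels on $\Omega_H$ with at most $r|H|/64$ expected errors, using $O(L^4mpn)$ expected questions.

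*Proof.* Put
$$\varepsilon=\tfrac1{128},\qquad \Lambda=\lceil1024Jmp\rceil,\qquad \delta=\frac{\varepsilon|H|}{\Lambda},\qquad q=\min\{1,4L^2/\delta\}.$$
By (2), $\Lambda=O(Lmp)$, and so $|\Omega_H|/\delta=O(Lmpn)$. If $\delta<1$, ask all of $\Omega_H$. Otherwise start with $S=\Omega_H$ and repeat the following $L$ times.

1. Apply Lemma 8, record its guesses, and obtain $S'$.
2. Choose a candidate as reference and apply Lemma 9 to $S'$ with $M=|S|/\Lambda$.
3. Apply Lemma 7 to the unsettled questions of $S'$.
4. Record the common labels of the settled questions of $S'$, and let the new $S$ consist of the others.

One repetition costs $O(L^2|\Omega_H|/\delta+Jmr)=O(L^3mpn)$ in expectation. By Lemma 8, it introduces at most $\varepsilon r|H|/L$ expected errors. The conditional expected size of the new $S$ is at most
$$\frac{|S|}8+128Jm\Big(\frac{p|S|}\Lambda+r\delta\Big)\le\frac{|S|}4+\frac{\varepsilon r|H|}{8p}.$$
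After $L$ repetitions,
$$\mathbb E|S|\le4^{-L}n^2+\frac{\varepsilon r|H|}{6p}\le\frac{\varepsilon r|H|}p,$$
since $4^{-L}n^2\le1/4$ and $\varepsilon r|H|/p\ge1$.

Finally, stabilize and guess $f$ on $S$. This adds at most $p\,\mathbb E|S|\le\varepsilon r|H|$ expected errors. The total is at most $2\varepsilon r|H|=r|H|/64$. ∎

**Lemma 11 (Halving the spread).** We can reduce the spread to at most $r/2$ using $O(L^5mpn)$ expected questions. The run dies during this routine with probability $O(n^{-2})$.

*Proof.* First repeat $L$ times: stabilize, choose a reference, and apply Lemma 7 to all unsettled questions, with $B$ as in (3). Afterwards the expected number of unsettled questions is at most
$$8^{-L}n^2+\tfrac87\cdot4Jmr^2=O(Lmr^2).\tag{5}$$
This phase costs $O(L^2mr)$, and the number of unsettled questions never increases later.

Next set $H=U$ and perform $3L$ rounds, stopping early if $H$ becomes empty. In each round, apply Lemma 10 and audit its guesses on the rows of $H$, with all thresholds equal to $r/16$. Remove from $H$ the elements whose rows are accepted. By Lemma 4, those rows have diameter at most $r/2$.

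Each question lies in two rows. The expected number of rows of $H$ with more than $r/16$ errors is therefore at most
$$\frac{2\cdot r|H|/64}{r/16}=\frac{|H|}2.$$
If the run survives, all other rows are accepted. Thus $\mathbb E|H|\le2^{-3L}n\le n^{-2}$ after the last round. Abort if $H$ is not empty.

Each of these row audits samples only unsettled questions, at rate at most $480L/r$. By (5), it costs $O(L^2mr)$ in expectation. Since $r\le40pn$, the $3L$ calls to Lemma 10 dominate the total cost. Altogether there are $O(L^3)$ audits and tightenings, so Lemmas 4 and 5 give the bound on dying. ∎

**Theorem 12 (Learning within a background theory).** Let $h,t\ge n$, and let $\mathcal B$ be a class of at most $2^h$ posets, each with teaching number at most $t$. There is a randomized procedure that never asks more than $O(L^4\sqrt{nht})$ questions and outputs the target with probability at least $3/4$ whenever the target lies in $\mathcal B$.

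*Proof.* For bounded $n$, ask everything. By (1), we may assume $h\le2tL$. By the minimax principle, it suffices to achieve success probability $3/4$ for a target drawn from an arbitrary known distribution $\mu$ on $\mathcal B$, within a budget independent of $\mu$. This is the setting of Section 5.

Apply Lemma 5 to the rows with $\delta=pn$. This costs $O(L^2n/p)$ and gives spread at most $40pn$. Apply Lemma 11 repeatedly until the spread bound is below $1$, which takes at most $L$ applications. If the run is still alive, then $\mathcal V=\{P\}$, and we output this candidate.

The run dies with probability $O(L/n^2)$. Including stabilizations, the expected number of questions asked while it is alive is
$$O\Big(\frac hp+\frac{L^2n}p+L^6mpn\Big)=O\big(L^4\sqrt{nht}\big).$$
Stop without output if $\mathcal V$ becomes empty or the number of questions reaches ten times this bound. By Markov's inequality, the success probability is at least $9/10-O(L/n^2)\ge3/4$ for large $n$. ∎

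**Theorem 13 (Learning with an arbitrary prior).** For every probability distribution $\pi$ on the posets on $U$, there is a learner whose cost on each $P$ with $\pi(P)>0$ is
$$O\Big(L^5\sqrt{n\,\tau(P)\,\big(n+\log(1/\pi(P))\big)}\Big).$$

*Proof.* Work in stages $j=0,1,2,\dots$. If $2^j\ge\sqrt n$, ask every question and stop. Otherwise, for each pair of nonnegative integers with $a+b=j$, run Theorem 12 with
$$h=4^an,\qquad t=4^bn,\qquad \mathcal B=\{Q:\pi(Q)\ge2^{-h},\ \tau(Q)\le t\},$$
skipping empty classes. Whenever a run outputs $Q\in\mathcal B$, ask the questions of a shortest prompt teaching $Q$. If all answers match, stop. The collected prompt then teaches the target, as Definition 1 requires.

Each check costs at most $\min\{t,n^2\}\le n\sqrt t\le2^jn^{3/2}$. Stage $j$ therefore costs $O(2^jn^{3/2}L^5)$.

Let $a_0,b_0\ge0$ be the least integers with $4^{a_0}n\ge\log(1/\pi(P))$ and $4^{b_0}n\ge\tau(P)$, and put $j_0=a_0+b_0$. Every stage $j\ge j_0$ stops with probability at least $3/4$. The expected cost is thus a geometric sum of order $2^{j_0}n^{3/2}L^5$. Since $\tau(P)\ge n/2$, this is the stated bound. ∎

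**Corollary 14 (One learner for all posets).** There is a learner whose cost on every poset $P$ is at most $n^2$ and at most
$$O\Big(L^{11/2}\min\big\{\tau(P)\sqrt n,\ n\sqrt{\dim(P)\,\tau(P)}\big\}\Big).$$

*Proof.* Consider the nonempty classes among $\{\dim\le s\}$ for $1\le s\le n^2$ and $\{\tau\le t\}$ for $1\le t\le n^2$. Let $\pi$ choose one of them uniformly, and then a uniform member. By (1) and $\tau(P)\ge n/2$,
$$n+\log(1/\pi(P))=O\big(L\min\{\tau(P),\ n\dim(P)\}\big).$$
Apply Theorem 13, never repeating a question. ∎

## 8 Matching Lower Bounds

The hard posets hide $d$ independent choices at each of many elements. The case $d=1$ is essentially the random-chain distribution familiar from bounded-width problems [5, 8].

Let $d\ge1$ and $k\ge2$ satisfy $d(2k+1)\le n/2$. Let $M_k$ be the poset with a bottom $\bot$, a top $\top$, and incomparable middle elements $1,\dots,k$. Assign a vector in $M_k^d$ to each element of $U$ as follows, for $i\in[d]$ and $j\in[k]$.

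| Element | Coordinate $i$ | Other coordinates |
|---|---|---|
| $x_{ij}$ | $j$ | $\bot$ |
| $u_i$ | $\top$ | $\bot$ |
| $y_{ij}$ | $j$ | $\top$ |

The remaining $N\ge n/2$ elements are *free*. Each free element $b$ receives an arbitrary vector $(b_1,\dots,b_d)\in[k]^d$.

Fix a listing of $U$ with the $x_{ij}$ and $u_i$ first, the free elements next, and the $y_{ij}$ last. Order $U$ by coordinatewise comparison of vectors, ordering equal vectors by the listing. Let $\mathcal F_{d,k}$ be the resulting family of posets. It has $k^{Nd}$ members, because $x_{ij}\prec b$ holds exactly when $b_i=j$.

**Proposition 15 (Dimension and teaching number).** Every $P\in\mathcal F_{d,k}$ satisfies $\dim(P)\le2d$ and $\tau(P)\le dk^2+5dn$.

*Proof.* The poset $M_k$ has dimension two, and dimension is subadditive under products [17]. Take $2d$ linear orders whose intersection is $M_k^d$. In each, replace every vector by the elements carrying it, in their listed order. The resulting orders intersect in $P$.

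For teaching, give the following positive labels:

- all true relations involving some $u_i$;
- all relations $x_{ij}\prec y_{ij}$;
- the relations $x_{i,b_i}\prec b\prec y_{i,b_i}$, for each free $b$ and each $i$;
- the relations between consecutive free elements with the same vector.

There are at most $5dn$ of these. They generate $P$: distinct vectors in $[k]^d$ are incomparable, and the relations $x_{ij}\prec y_{i'j'}$ with $i\ne i'$ pass through $u_i$. Add the fewer than $dk^2$ negative labels $x_{ij}\not\preceq y_{ij'}$ for $j\ne j'$.

Any consistent poset $Q$ contains $P$. Suppose $a\preceq_Qb$ but $a\not\preceq_Pb$. The vectors of $a$ and $b$ are different, by antisymmetry. Hence some coordinate has $a_i\not\le b_i$ in $M_k$. Since $k\ge2$, there are distinct middle elements $j,j'$ with $j\le a_i$ and $b_i\le j'$ in $M_k$. Then
$$x_{ij}\preceq_Pa\preceq_Qb\preceq_Py_{ij'},$$
which contradicts a negative label. So $Q=P$. ∎

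**Proposition 16 (Cost of the hidden choices).** A procedure asking at most $Ndk/10$ questions outputs a uniformly random target from $\mathcal F_{d,k}$ with probability less than $1/3$. Consequently, every learner has cost at least $ndk/40$ on some member of the family.

*Proof.* Put $\nu=Nd\ge5$. By fixing the coins, it suffices to consider a deterministic decision tree of depth $K\le\nu k/10$. Remove all questions whose answers are implied, within the family, by earlier answers. Each remaining question tests either an equality $b_i=j$ or the equality of the vectors of two free elements.

The assignments satisfying the positive answers so far number a power of $k$. Each new positive answer strictly decreases this number, which starts at $k^\nu$. So a path has at most $\nu$ positive answers. With $\lambda=3/(2k)\le1$, the number of leaves is at most
$$\sum_{i\le\nu}\binom Ki\le\lambda^{-\nu}(1+\lambda)^K\le k^\nu\Big(\tfrac23e^{3/20}\Big)^\nu<k^\nu\Big(\tfrac45\Big)^\nu<\frac{k^\nu}3.$$
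Each leaf is correct for at most one of the $k^\nu$ targets, which proves the first claim.

A learner with cost at most $c$ throughout the family finishes within $2c$ questions with probability at least $1/2$. Hence $2c>\nu k/10\ge ndk/20$. ∎

**Theorem 17 (Optimal learning cost).** For all $n\ge10$, $s\ge2$, and $t\ge10n$, put
$$G=\min\{n^2,\ t\sqrt n,\ n\sqrt{st}\}.$$
Then
$$\Omega(G)\ \le\ C(n,s,t)\ \le\ O\big(G\log^{11/2}n\big).$$
Moreover, the best achievable worst-case ratio of a learner's cost on $P$ to $\tau(P)$ is $\widetilde\Theta(\sqrt n)$, both over all posets and over posets of dimension at most two.

*Proof.* The upper bounds follow from Corollary 14. For the lower bound, set
$$d=\Big\lfloor\min\Big\{\frac s2,\frac t{10n},\frac n{10}\Big\}\Big\rfloor,\qquad k=\Big\lfloor\min\Big\{\sqrt{\frac t{2d}},\frac n{5d}\Big\}\Big\rfloor.$$
Then $d\ge1$, $k\ge2$, and $d(2k+1)\le5dk/2\le n/2$. By Proposition 15, all members of $\mathcal F_{d,k}$ have dimension at most $s$ and teaching number at most $t$. Furthermore,
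$$dk=\Omega\big(\min\{\sqrt{td},\,n\}\big)=\Omega\big(\min\{\sqrt{st},\ t/\sqrt n,\ n\}\big),$$
where we used $\sqrt{tn}\ge n$. Proposition 16 now gives $C(n,s,t)=\Omega(G)$. Taking $s=2$ and $t=10n$ gives the lower bound on the ratio. ∎

## 9 Implications, Scope, and Limitations

**How the bounds fit together.** Making every individual prediction reliable to within $p$ costs about $h/p$ questions and leaves about $pn$ errors in each row. Section 6 removes these errors using about $t\cdot pn$ further questions. Balancing the two terms gives $\sqrt{nht}$. Dimension enters by bounding the description length $h$, and the teaching number enters by bounding the number of covers in the double. Theorem 17 shows that both dependences are necessary.

**Examples.** Every poset with $\tau(P)=\widetilde O(n)$ is learned with $\widetilde O(n^{3/2})$ questions, whatever its width or dimension. This includes the Boolean lattice with $n=2^\ell$ elements, $\ell\ge2$, which has $\ell2^{\ell-1}$ covers and $\ell$ critical pairs. At $t=n^{3/2}$, dimension changes the exponent: the worst-case cost is $\widetilde\Theta(n^{7/4})$ in dimension two, but $\Theta(n^2)$ once dimension $\sqrt n$ is allowed.

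**Other decoders.** Suppose $P$ has an inner-product representation: there are maps $\phi,\psi:U\to\mathbb R^s$ such that $\langle\phi(a),\psi(b)\rangle$ is positive when $a\preceq b$ and negative otherwise. Warren's theorem [18] states that $K$ polynomials of degree at most $D$ in $v\le K$ variables have at most $(4eDK/v)^v$ nowhere-zero sign patterns. Hence there are $2^{O(snL)}$ such posets, the case $2s>n$ being trivial. Theorem 13, with the uniform prior on this class, gives cost $\widetilde O\big(n\sqrt{s\,\tau(P)}\big)$. The upper bound therefore also holds with the width of an attention-style score in place of order dimension.

**Consequences for benchmark design.** The way demonstrations are selected changes the required prompt length polynomially. For the class of posets with teaching number at most $10n$, a teacher needs $\Theta(n)$ labels and an optimal learner needs $\widetilde\Theta(n^{3/2})$. Uniformly random demonstrations need $\Omega(n^2)$ draws to teach with constant probability, since they must include each question identified in Lemma 2. A system that gathers its own demonstrations should be compared with the middle figure.

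**Scope of the conclusions.** The results count demonstrations. Our learner manipulates an exponentially large version space, and we do not claim that it runs in polynomial time or that a trained transformer implements it. It is randomized and uses many rounds of interaction. The lower bound is a worst-case statement about each class, so particular posets may be much easier. We have not optimized the logarithmic factors.

**Novelty relative to prior work.** The framework of [2] measures what an informed teacher must supply, and the general sorting bounds of [5, 7] become nearly quadratic for wide posets. To our knowledge, no subquadratic bound was previously known for all posets with linear teaching number. The new ingredients are Lemmas 7–9, which turn the sparsity of the unknown certificate into a small set of questions that the learner can choose.

## 10 Conclusion

A short prompt that identifies a partial order can always be found, at a cost of $\widetilde O(\sqrt n)$ times its length. Low order dimension, or any other short description of the target, can reduce this cost further. Up to logarithmic factors, the resulting worst-case bound $\min\{n^2,t\sqrt n,n\sqrt{st}\}$ is optimal. It remains open whether the same bound can be attained deterministically, in polynomial time, or in few rounds.
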